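# EVALUATION COMPLEXITY OF UNSCALED KKT POINTS FOR CONSTRAINED PROBLEMS WITH A FIXED NUMBER OF BOUNDED NONLINEAR VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex optimization with general equality and inequality constraints is considered when the $p$th derivatives are Lipschitz continuous, the objective is bounded near the feasible set, and the $d$ variables that enter nonlinearly are bounded on a level set of the infeasibility measure. Let $a=\frac{p+1}{p}\cdot\frac{d}{d+2p+2}$. It is shown that, from a nearly feasible point, a randomized algorithm reaches an unscaled KKT point with primal and dual accuracies $\epsilon_P$ and $\epsilon_D$ in an expected number of $O(\min[(\epsilon_P\epsilon_D)^{-a},\,\epsilon_P^{-1/p}\epsilon_D^{-(p+1)/p}])$ evaluations. No constraint qualification is needed. A preliminary phase finds a nearly feasible point, or a $\psi$-critical point of the infeasibility, in $O(\psi^{-a})$ expected evaluations. The exponents of both phases are proved optimal among randomized algorithms when $(p+1)(d^2-4d+2)>d^2$, and hence for every $p$ when $d\ge 8$. The constants depend on $d$, and the work of minimizing Taylor models is not counted.

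**Key words.** nonlinear programming, evaluation complexity, unscaled KKT conditions, randomized algorithms, lower bounds

**AMS subject classifications.** 90C30, 90C60, 65K05, 68Q25, 68W20

## 1. Introduction

How many evaluations of the functions of a nonlinear program, and of their first $p$ derivatives, are needed to satisfy the Karush–Kuhn–Tucker (KKT) conditions approximately? Write $\alpha=(p+1)/p$. When the dual accuracy is scaled by the size of the multipliers, Cartis, Gould, and Toint [7] obtained the bound $O(\epsilon_P^{-1/p}\epsilon_D^{-\alpha})$. Unscaled conditions were treated by Birgin, Gardenghi, Martínez, Santos, and Toint [2, Theorem 3.6]. The two phases of their FTarget algorithm need
$$
O(\psi^{-\alpha})\qquad\text{and}\qquad O\big(\epsilon_P\,\epsilon_D^{-\alpha}\min[\epsilon_D^{\sigma_2},\epsilon_P]^{-\alpha}\big) \tag{1.1}
$$
evaluations, where $\psi=\sigma_1\epsilon_D^{\sigma_2}$ and $\sigma_2\in[1,2]$. Either phase may stop at a $\psi$-critical point of the infeasibility instead of a KKT point. Penalty methods started near the feasible set avoid this exit [9, 10]. For equality constraints without a constraint qualification, the bounds in [9] are, up to logarithms, $O(\epsilon_P^{-2}\epsilon_D^{-2})$ for $p=1$ and $O(\epsilon_P^{-1}\epsilon_D^{-3/2})$ for $p=2$.

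None of these exponents depends on the number of variables. For the minimization of a smooth function on a box of fixed dimension $d$, smaller exponents have been known since Vavasis [14]; see [4, 11, 13, 15]. The optimal randomized exponents on a box were recently determined for $p=1$ in [16] and for $p=2$ in [17]. These results do not cover constraints that are nonconvex, possibly degenerate, and known only through evaluations.

Our purpose is to treat such constraints, for every $p$. Suppose that $d$ variables enter the problem nonlinearly and are bounded on a level set of the infeasibility, and put
$$
a\stackrel{\rm def}{=}\frac{p+1}{p}\cdot\frac{d}{d+2p+2}<\alpha. \tag{1.2}
$$
Under the assumptions of section 3, whose constants the algorithm is given, we replace (1.1) by the expected counts
$$
O(\psi^{-a})\qquad\text{and}\qquad O\big(\min[(\epsilon_P\epsilon_D)^{-a},\ \epsilon_P^{-1/p}\epsilon_D^{-\alpha}]\big), \tag{1.3}
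$$
with a second phase that always returns an unscaled approximate KKT point. We then prove that no algorithm with the same guarantees has smaller exponents if $(p+1)(d^2-4d+2)>d^2$.

Several ingredients are borrowed. The two phases come from [2, 6], and the regularized step for an exact penalty function follows [3, 6, 8]. The second term of the minimum in (1.3) is a direct consequence of these tools and serves only as a baseline. Our contribution is the dimension-dependent bounds and the optimality of the minimum as a whole. Searching a grid before descending is due to Vavasis [14], and sampling before a local search to Aldous [1]. Lower bounds by hidden paths appear in [1, 4, 14]. For $p=2$ and $d\ge5$, (1.2) is the exponent found for boxes in [17], and no priority is claimed for box-constrained problems with $p\le2$. The proofs below do not use the results of these papers.

Section 2 presents the algorithm, section 3 proves the upper bounds, and section 4 proves the lower bounds. The results are discussed in section 5, and section 6 concludes.

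*Notation.* $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, $v_+$ is the componentwise positive part, and $\nabla F$ is the Jacobian of a map $F$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$. Throughout, $s=p+1$.

## 2. The problem and a two-phase algorithm with sampling

The problem is
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le0, \tag{2.1}
$$
with $m$ equalities and $q$ inequalities, where $F=(f,c_{\mathcal E},c_{\mathcal I})$ is $p$ times continuously differentiable. As in [2], let
$$
\theta(x)=\|c_{\mathcal E}(x)\|^2+\|c_{\mathcal I}(x)_+\|^2,\qquad \mathcal L(\upsilon)=\{x\mid\theta(x)\le\upsilon\}.
$$
We split $x=(u,y)\in\mathbb R^d\times\mathbb R^{n-d}$ so that $F(x)=G(u)+By$ for some matrix $B$. The choice $d=n$ is always possible. An *evaluation* returns $F$ and its first $p$ derivatives at one point. It therefore gives $B$ and the Taylor polynomial $P_u$ of degree $p$ of $G$ at $u$.

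Both phases minimize a function $h(F(x))$. For $z=(z_0,z_{\mathcal E},z_{\mathcal I})$ let $\nu_\varsigma(z)=\|(z_{\mathcal E},(z_{\mathcal I}-\varsigma\mathbf 1)_+)\|$, and define
$$
h_1(z)=\nu_0(z),\qquad h_2(z)=\max[z_0,f_{\rm low}-1]+\rho\,\nu_\varsigma(z),
$$
where
$$
\varsigma=\frac{\epsilon_P}{200(1+\sqrt q)},\qquad \rho=\frac{\Delta}{\varsigma},\qquad \Delta=f_{\rm up}-f_{\rm low}+1.
$$
The constants $f_{\rm low}$, $f_{\rm up}$, $L$ and a cube $\mathcal B\subset\mathbb R^d$ of side $D$ are specified in section 3. The functions $h_1$ and $h_2$ are convex, with Lipschitz constants $K=1$ and $K=1+\rho$, respectively. For either of them we set $M=KL$ and
$$
\varphi(v)=\min_y h(G(v)+By),\qquad \varphi_u(v)=\min_y h(P_u(v)+By).
$$
These minima are attained. For $h_2$, the triples $(\tau,z_{\mathcal E},b)$ with $\tau\ge\max[z_0,f_{\rm low}-1]$ and $b\ge z_{\mathcal I}-\varsigma\mathbf 1$, for some $z$ in a given affine space, form a polyhedron on which $\tau+\rho\|(z_{\mathcal E},b)\|$ is coercive. The argument for $h_1$ is the same without $\tau$.

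Given a radius $\delta\in(0,1]$, divide $\mathcal B$ into $k^d$ equal closed cubes, called *cells*. Let $r$ be their circumradius, so that
$$
k=\big\lfloor (D/2\delta)^{2s/(d+2s)}\big\rfloor,\qquad r=\sqrt d\,D/(2k). \tag{2.2}
$$
Two cells are *adjacent* if they intersect. The inner algorithm maintains a point $u$ and uses three operations.

- A *local step* evaluates at $u$ and computes a global minimizer $(u^+,y^+)$ of $h(P_u(v)+By)+2M\|v-u\|^s$ subject to $\|v-u\|\le\delta$. If $\|u^+-u\|<\delta$, the inner algorithm **stops** and returns $(u^+,y^+)$. Otherwise $u\leftarrow u^+$.
- *Probing* a cell $C$ evaluates at its center $u_C$, computes a minimizer $v_C$ of $\varphi_{u_C}$ on $C$, and sets $V(C)=\varphi_{u_C}(v_C)-Mr^s$.
- *Trying* a probed cell $C$ evaluates at $v_C$ and $u$, and sets $u\leftarrow v_C$ if $\varphi(v_C)<\varphi(u)$.

**ALGORITHM 2.1 (the inner algorithm).**

**Input:** $h$, $\delta$, and a point $(\hat u,\hat y)$. Set $u\leftarrow\hat u$. In *sampling mode* start at Step S1; in *plain mode* start at Step S4.

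**Step S1.** Probe $N=\lceil k^{d/2}\rceil$ cells drawn independently and uniformly. Let $V_*$ be the least value of $V$ found, and try a cell attaining it.

**Step S2.** Take local steps until $\varphi(u)<V_*$.

**Step S3.** Call a cell *low* if $V(C)<V_*$. Starting from a cell containing $u$, probe adjacent cells to determine its connected component $\mathcal C$ among the low cells. Try a cell minimizing $V$ on $\mathcal C$.

**Step S4.** Take local steps until one of them stops the algorithm.

**ALGORITHM 2.2 (the two-phase algorithm).**

**Input:** $\epsilon_P,\epsilon_D,\psi\in(0,1]$, a point $x_{-1}$, and a mode for each phase.

**PHASE 1:** *Reducing the infeasibility.*

**Step F1.** If $\theta(x_{-1})\le0.99\,\epsilon_P^2$, set $x_0=x_{-1}$. Otherwise obtain $x_0$ from $x_{-1}$ by Algorithm 2.1 with $h=h_1$ and
$$\delta^p=\frac{\psi}{2L\big[(2s+1)\sqrt{\theta(x_{-1})}+L\big]}.$$

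**Step F2.** If $\theta(x_0)>0.99\,\epsilon_P^2$, **stop** and return $x_0$.

**PHASE 2:** *Reaching a KKT point.*

**Step K1.** Return the point obtained from $x_0$ by Algorithm 2.1 with $h=h_2$ and $\delta^p=\epsilon_D/[(4s+2)M]$.

**2.1. The meaning of the two exits.** We will show that a point returned at Step F2 satisfies
$$
\theta(x)>0.99\,\epsilon_P^2\quad\text{and}\quad\|\nabla\theta(x)\|\le\psi, \tag{2.3}
$$
and that a point returned at Step K1 satisfies, for some $\lambda$ and $\mu\ge0$,
$$
\begin{gathered}
\theta(x)\le\epsilon_P^2,\qquad \|\nabla f(x)+\nabla c_{\mathcal E}(x)^T\lambda+\nabla c_{\mathcal I}(x)^T\mu\|\le\epsilon_D,\\
\mu_j=0\ \text{ whenever }[c_{\mathcal I}(x)]_j\le0.
\end{gathered} \tag{2.4}
$$
These are the guarantees of Steps F2 and T4 of FTarget, whose asymptotic meaning is explained in [2, section 2.1]. There is no counterpart of Step T3, at which FTarget stops because the constraints are nearly degenerate.

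## 3. Termination and upper complexity bounds

Let $\mathcal L_0=\mathcal L(\max[\theta(x_{-1}),\epsilon_P^2])$.

*Assumption* A1. The $p$th derivative of $F$ is Lipschitz continuous with constant $L\ge1$, and the Jacobian of $(c_{\mathcal E},c_{\mathcal I})$ has norm at most $L$ on $\mathcal L_0$.

*Assumption* A2. We have $f_{\rm low}\le f\le f_{\rm up}$ on $\mathcal L(\epsilon_P^2)$.

*Assumption* A3. There is a cube $\mathcal B$ of side $D\ge2$ such that $u\in\mathcal B$ for all $(u,y)\in\mathcal L_0$.

Hypotheses of the first two kinds also underlie (1.1). Assumption A3 is additional and is used only in sampling mode. Taylor's theorem and Assumption A1 give
$$
\|G(v)-P_u(v)\|\le L\|v-u\|^s,\qquad\|\nabla G(v)-\nabla P_u(v)\|\le L\|v-u\|^p. \tag{3.1}
$$
Hence $|\varphi(v)-\varphi_u(v)|\le M\|v-u\|^s$, and every cell satisfies
$$
V(C)\le\min_C\varphi\le\varphi(v_C)\le V(C)+2Mr^s. \tag{3.2}
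$$

We begin with the effect of one local step.

**LEMMA 3.1.** *Suppose that Assumption A1 holds. A local step that does not stop gives $\varphi(u^+)\le\varphi(u)-M\delta^s$. If it stops and returns $x$, there are $z$ and $\xi\in\partial h(z)$ such that*
$$
\max[h(z),h(F(x))]\le\varphi(u),\quad\|z-F(x)\|\le L\delta^s,\quad\|\nabla F(x)^T\xi\|\le(2s+1)M\delta^p. \tag{3.3}
$$

*Proof.* Let $x=(u^+,y^+)$, $z=P_u(u^+)+By^+$, and $t=\|u^+-u\|$. Comparison with $v=u$ gives $h(z)+2Mt^s\le\varphi(u)$. By (3.1), $\|z-F(x)\|\le Lt^s$, and so
$$\varphi(u^+)\le h(F(x))\le\varphi(u)-Mt^s.$$
Only the last part of (3.3) remains. If $t<\delta$, then $x$ is an unconstrained local minimizer of the regularized model. The chain rule for a finite convex function composed with a $C^1$ map gives $\xi\in\partial h(z)$ with $B^T\xi=0$ and $\|\nabla P_u(u^+)^T\xi\|=2sMt^p$. Since $\|\xi\|\le K$, the second part of (3.1) completes the proof. ∎

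The next lemma shows that the output is correct whatever the random choices are.

**LEMMA 3.2.** *Suppose that Assumptions A1–A2 hold. A point returned at Step F2 satisfies (2.3). If Phase 2 is entered, every $x$ with $h_2(F(x))\le h_2(F(x_0))$ lies in $\mathcal L(\epsilon_P^2)$, and a point returned at Step K1 satisfies (2.4).*

*Proof.* The inner algorithm never increases $\varphi$. Hence, by (3.3), $h(z)$ and $h(F(x))$ do not exceed the value of $h\circ F$ at its starting point.

In Phase 1, let $\pi(z)=(0,z_{\mathcal E},(z_{\mathcal I})_+)$. This map is nonexpansive, $\nabla\theta(x)=2\nabla F(x)^T\pi(F(x))$, and $\pi(z)=h_1(z)\xi$. Therefore
$$
\|\nabla\theta(x)\|\le2\sqrt{\theta(x_{-1})}\,(2s+1)L\delta^p+2L^2\delta^s\le\psi .
$$

In Phase 2, $h_2(F(x))\le h_2(F(x_0))$ implies $\nu_\varsigma(F(x))\le\sqrt{\theta(x_0)}+\Delta/\rho$. Thus
$$
\sqrt{\theta(x)}\le\nu_\varsigma(F(x))+\sqrt q\,\varsigma\le0.995\,\epsilon_P+(1+\sqrt q)\varsigma=\epsilon_P .
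$$
This applies to the returned point, at which $\|z-F(x)\|\le L\delta^p<1/\rho\le\varsigma<1$. It follows that $z_0>f_{\rm low}-1$, so that $\xi=(1,\lambda,\mu)$. We have $\mu\ge0$ because $h_2$ is nondecreasing in $z_{\mathcal I}$. If $[c_{\mathcal I}(x)]_j\le0$, then $[z_{\mathcal I}]_j<\varsigma$, so $h_2$ is locally independent of this component and $\mu_j=0$. Finally, (3.3) bounds the dual residual by $\epsilon_D/2$. ∎

We now count evaluations in sampling mode. The argument uses only (3.2) and Lemma 3.1, so the nonsmoothness of $\varphi$ causes no difficulty.

**LEMMA 3.3.** *Suppose that Assumption A1 holds and that $\{v\mid\varphi(v)\le\varphi(\hat u)\}$ lies in a cube $\mathcal B$ of side $D\ge2$. Then Algorithm 2.1 in sampling mode always stops. Its expected number of evaluations is $O((D/\delta)^{pa})$, with a constant depending only on $p$ and $d$.*

*Proof.* The point $u$ stays in $\mathcal B$. After Step S1, (3.2) gives $\varphi(u)\le V_*+2Mr^s$. By Lemma 3.1, Step S2 takes at most $2(r/\delta)^s+1$ local steps.

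From then on $\varphi(u)<V_*$, so every cell containing $u$ is low. Let $V_{**}=\min_{\mathcal C}V$. After Step S3, $u$ lies in a cell of $\mathcal C$ and $\varphi(u)\le V_{**}+2Mr^s$. The cells have side $D/k\ge2\delta$, so a local step leads to the same cell or to an adjacent one. Hence $u$ never leaves the cells of $\mathcal C$, on which $\varphi\ge V_{**}$. Step S4 therefore also takes at most $2(r/\delta)^s+1$ local steps.

Step S3 probes at most $3^d$ cells for each low cell. Order the cells by nondecreasing $V$. The $i$th cell can be low only if none of the first $i$ was drawn, so the expected number of low cells is at most
$$
\sum_{i=1}^{k^d}\Big(1-\frac{i}{k^d}\Big)^N\le\frac{k^d}{N+1}\le k^{d/2}.
$$
The expected total is $O(k^{d/2}+(r/\delta)^s)$. By (2.2), both terms are $O((D/\delta)^{sd/(d+2s)})$, and $sd/(d+2s)=pa$. ∎

We can now state the main upper bound.

**THEOREM 3.4.** *Suppose that Assumptions A1–A3 hold. Then every run of Algorithm 2.2 ends at Step F2 with (2.3) or at Step K1 with (2.4). With modes chosen in advance, the expected number of evaluations is at most*
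$$
\kappa\min\big[(D^p/\psi)^{a},\ \psi^{-\alpha}\big] \tag{3.4}
$$
*in Phase 1, and at most $\kappa\,\mathcal K$ in Phase 2, where*
$$
\mathcal K\stackrel{\rm def}{=}\min\left[\Big(\frac{D^p}{\epsilon_P\epsilon_D}\Big)^{a},\ \epsilon_P^{-1/p}\epsilon_D^{-\alpha}\right]. \tag{3.5}
$$
*The constant $\kappa$ depends only on $p$, $d$, $q$, $L$, $\Delta$, and $\theta(x_{-1})$. The second term of each minimum is a deterministic bound that does not need Assumption A3.*

*Proof.* We have $\delta^p\asymp\psi$ in Phase 1 and $\delta^p\asymp\epsilon_P\epsilon_D$ in Phase 2. Assumption A3 and Lemma 3.2 show that Lemma 3.3 applies in both phases, which gives the first terms.

In plain mode, $\varphi$ can decrease by at most $\sqrt{\theta(x_{-1})}$ in Phase 1, and by at most $\Delta+\rho\epsilon_P=O(1)$ in Phase 2. Every local step but the last reduces it by at least $M\delta^s$, which is of order $\psi^{\alpha}$ and $\epsilon_D(\epsilon_P\epsilon_D)^{1/p}$, respectively. This gives the second terms. In each phase we select the mode with the smaller term. Lemma 3.2 describes the output. ∎

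Part of the gain survives without randomness. Take $k=\lfloor(D/2\delta)^{s/(d+s)}\rfloor$ and probe every cell in Step S1. Then $\varphi\ge V_*$ on $\mathcal B$, so the algorithm stops in Step S2 after $O(k^d+(r/\delta)^s)$ evaluations. Theorem 3.4 thus holds deterministically with $a$ replaced by $\alpha d/(d+p+1)$, which is still less than $\alpha$.

When the plain mode is used, the factor $\epsilon_P^{-1/p}$ need not be paid on the objective. The order below is that of unconstrained minimization [3, 5]. It is also obtained in [12], where the constraints are left to the subproblem solver.

**PROPOSITION 3.5.** *Suppose that Assumptions A1–A2 hold and that $f$ can be evaluated separately. Then Phase 2 can be carried out with $O(\epsilon_P^{-1/p}\epsilon_D^{-\alpha})$ evaluations of the constraints and only $O(\epsilon_D^{-\alpha})$ evaluations of $f$, derivatives included.*

*Proof.* Let $r_f^p=\epsilon_D/[(2s+2)L]$ and $j=\lfloor r_f/\delta\rfloor\ge1$. In plain mode, evaluate $f$ at the first iterate and at every $j$th iterate thereafter. If $\bar u$ is the latest such iterate, replace the first components of both $G$ and $P_u$ by
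$$[P_{\bar u}(v)]_0+L\|v-\bar u\|^s.$$
This $C^1$ function majorizes $[G(v)]_0$ and equals it at $\bar u$. Within distance $r_f$ of $\bar u$, the two gradients differ by at most $(s+1)Lr_f^p=\epsilon_D/2$.

The modified data satisfy (3.1), so Lemma 3.1 applies to them. Since $h_2$ is nondecreasing in $z_0$, the modified merit function majorizes the true one, and renewing $\bar u$ does not increase it at the current iterate. The step count of Theorem 3.4 and the proof of Lemma 3.2 therefore remain valid, with a dual residual of at most $\epsilon_D/2+\epsilon_D/2$. There are $O(1/(\epsilon_D\delta))$ steps and $j\delta\ge r_f/2$, so $f$ is evaluated $O(1/(\epsilon_Dr_f))$ times. ∎

## 4. Lower complexity bounds

Throughout this section, $p$ and $d$ are fixed and satisfy
$$
(p+1)(d^2-4d+2)>d^2. \tag{4.1}
$$
This means $d\ge8$ for $p=1$, $d\ge6$ for $p=2$, $d\ge5$ for $3\le p\le7$, and $d\ge4$ for $p\ge8$. Put $\omega=(d+s)/(d-1)>1$. Condition (4.1) says that $s/\omega>d/(d-2)$. It implies $s(d-2)>d$, which is equivalent to $\omega>d/(d-2)$. We may therefore fix $\ell$ with
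$$
\frac d{d-2}<\ell<\min\Big[\omega,\frac s\omega\Big]; \tag{4.2}
$$
in particular, $1<\ell<\omega<s$.

We first construct a long random valley whose end is hard to find, then coil it into a ball, and finally use it as a constraint. Asymptotic notation refers to a width $w\to\infty$, and $c$ denotes positive constants independent of $w$. A *query* to a function returns its value and all its derivatives at one point.

**4.1. Channels.** Points are written $(t,v)\in\mathbb R\times\mathbb R^{d-1}$. Fix $\beta\in C^\infty(\mathbb R)$ with $\beta=1$ on $(-\infty,\frac12]$, $\beta'<0$ on $(\frac12,1)$, and $\beta=0$ on $[1,\infty)$. Let $S=1-\beta$ and $\beta_\varrho(v)=\beta(\|v\|/\varrho)$. Our building block is a *tube* with center $\gamma(t)$ and radius $\varrho(t)$, both smooth.

**LEMMA 4.1.** (i) *If $\varrho\ge w/4$ and the $j$th derivatives of $\gamma$ and $\varrho$ are $O(w^{1-j})$ for $1\le j\le s$, then the $j$th derivative of $\beta_{\varrho(t)}(v-\gamma(t))$ is $O(w^{-j})$ for $0\le j\le s$.*

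(ii) *Let $H(t)$ be smooth, let $A_0\ge0$ and $A_1$ be constants, and let*
$$\Psi=A_0\beta_w(v-\gamma)+(A_1+2H)\beta_\varrho(v-\gamma).$$
*Wherever $H'\ge1$, $A_1+2H\ge\varrho$, and $\|\gamma'\|+|\varrho'|=O(1)$, we have $\|\nabla(H-\Psi)\|\ge c$.*

*Proof.* For (i), rescale $t$ and $v$ by $w$. The map $(v-\gamma)/\varrho$ then has bounded derivatives on the set where its norm is at most one.

For (ii), let $b=\beta_\varrho(v-\gamma)$. The $v$-gradients of the two terms of $\Psi$ have the same direction, so each has norm at most $\|\nabla_v\Psi\|$. The chain rule gives
$$\partial_t(H-\Psi)=(1-2b)H'+O(\|\nabla_v\Psi\|).$$
This proves the claim if $b\notin[\frac14,\frac34]$. Otherwise $\|\nabla_v\Psi\|\ge\min\{|\beta'|:\frac14\le\beta\le\frac34\}>0$. ∎

**DEFINITION 1.** *Let $T=T(w)$ and the integer $Q=Q(w)\ge1$ satisfy $w\le T=O(w^s)$ and $Q=o(T)$. We say that $(T,Q)$-channels exist if, for all large $w$ and every depth $A\ge w$, there are a random $\Phi\in C^\infty(\mathbb R^d)$ and a random $e\in\mathbb R^{d-1}$ with the following properties. The estimates are uniform in $A$, in the realization, and in the algorithm.*

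- (C1) *$\Phi=(A+2t)\beta_w(v)$ for $t\le0$, and $\Phi=(A+2t)\beta_w(v-e)$ for $t\ge T$.*
- (C2) *Every section $\{v\mid(t,v)\in\operatorname{supp}\Phi\}$ has $(d-1)$-dimensional volume $O(w^d)$ and lies within $O(\min[T,w^\omega])$ of the origin.*
- (C3) *$\|\nabla^j\Phi\|=O((A+w^s)w^{-j})$ for $0\le t\le T$ and $0\le j\le s$.*
- (C4) *$\|\nabla(t-\Phi)\|\ge c$ for $0\le t\le T$.*
- (C5) *A deterministic algorithm making at most $Q$ queries to $\Phi$ places one in the exit $\{t\ge T,\ \|v-e\|\le w\}$ with probability $o(1)$.*

**4.2. Two operations on channels.** We want $Q$ to be almost as large as $T\asymp w^s$. The first operation puts a narrow channel inside a wide one. A flat plateau conceals the point at which the wide channel continues.

**LEMMA 4.2.** *Suppose that $(T,Q)$-channels exist with $T\asymp w^s$, and let $w'=w^{\ell/s}$. Then $(8T(w'),Q(w'))$-channels exist.*

*Proof.* In this proof, $T$ and $Q$ stand for $T(w')\asymp w^\ell$ and $Q(w')$, and $S_i(t)=S(t/T-i)$. Let $(\Phi',e')$ be a given channel of width $w'$ and depth $w+4T=O(w'^s)$. By (C2) and (4.2), its sections lie within $o(w)$ of the origin.

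*Construction.* Write $v=(v_1,\tilde v)$ and $r=w^{(d-1)/(d-2)}$, so that $w=o(r)$ and $r=o(T)$. Draw $\tau$ uniformly from $[4T,5T]$ and $b$ uniformly from the ball of radius $r$ in $\mathbb R^{d-2}$, independently of each other and of $(\Phi',e')$. Let $\gamma=(\gamma_1,S_3b)$, where
$$
\gamma_1(t)=\int_{-\infty}^t\Big[S\Big(\frac{t'-\tau}w\Big)-S\Big(\frac{t'-5T}w\Big)\Big]dt'.
$$
The function $\gamma_1$ is nondecreasing, vanishes for $t\le\tau$, and is constant for $t\ge6T$. Moreover,
$$
|\gamma_1(t)-(\min[t,5T]-\tau)|\le w\quad\text{for }t\ge\tau. \tag{4.3}
$$
The plateau is $\Pi=0$ for $t<T$ and
$$
\Pi=(1-S_5)\,\beta_{r_1}(v_1)\,\beta_{r_2}(\tilde v)\quad\text{for }t\ge T,
$$
where $r_1=(1-S_1)w/4+4wS_1$ and $r_2=(1-S_1)w/4+4rS_1$. Define
$$
U=1-(1-\beta_w(v-\gamma))(1-\Pi).
$$
This function is smooth, because near $t=T$ the plateau is supported where $\beta_w(v-\gamma)=1$. Also, $U=\Pi$ for $2T\le t\le\tau$, because $\Pi=1$ on the support of $\beta_w(v-\gamma)$ for these $t$.

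Let $\varrho=w'+(w-w')(1-S_0+S_7)$, and define
$$
Y=\begin{cases}(w+2t)\,\beta_\varrho(v),&t\le2T,\\ \Phi'(t-2T,v),&2T\le t\le3T,\\ (w+2t)\,\beta_\varrho\big(v-\gamma-(1-S_6)e'\big),&t\ge3T.\end{cases}
$$
Finally, set $\Phi=(A-w)U+Y$ and $e=\gamma(8T)$.

Smoothness and (C1) follow from (C1) for $\Phi'$. The sections have volume $O(wr^{d-2})=O(w^d)$ and lie within $O(T)=o(w^\omega)$ of the origin, which gives (C2). Lemma 4.1(i) and (C3) for $\Phi'$ give $\|\nabla^jU\|=O(w^{-j})$ and $\|\nabla^jY\|=O(w'^{\,s-j})$ for $0\le t\le8T$, and hence (C3).

*Property* (C4). For $t\in[0,T]\cup[7T,8T]$, Lemma 4.1(ii) applies with $A_0=A-w$. Let $T<t<7T$. If $\|v-\gamma\|<w/2$, then $U=1$ nearby, and we apply Lemma 4.1(ii), or (C4) for $\Phi'$, to $t-Y$. Otherwise $Y=0$ nearby. It then suffices to find a bounded direction $\xi$ with first component $1$ and $\partial_\xi U\le0$, since this gives $\partial_\xi(t-\Phi)\ge1$. Note that $U$ is nondecreasing in both $\beta_w(v-\gamma)$ and $\Pi$.

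- If $t\le2T$ and the point lies in $\operatorname{supp}\Pi$, take $\xi=(1,\,v_1r_1'/r_1,\,\tilde v\,r_2'/r_2)$. Then $\partial_\xi\Pi=0$ and $\partial_\xi\beta_w(v)\le0$.
- If $t\ge4T$ and $\|v-\gamma\|\le w$, take $\xi=(1,\gamma_1',0)$. Then $\partial_\xi\beta_w(v-\gamma)=0$. Since $v_1\ge-w$, we have $\partial_{v_1}\Pi\le0$, and so $\partial_\xi\Pi\le0$.
- In every other case, take $\xi=(1,0,0)$. Either $U=\beta_w(v)$ nearby, or $U=\Pi$ with $\partial_t\Pi\le0$.

*Property* (C5). Consider a reference run in which queries with $t\le3T$ are answered truthfully and the others are answered from $(A-w)\Pi$. These answers are correct outside the sets
$$
Z_1=\{t\ge3T,\ \|v-\gamma-e'\|\le w'\},\qquad Z_2=\{t\ge\tau,\ \|v-\gamma\|\le w\},
$$
and $Z_2$ contains the exit. It is therefore enough to show that the reference run meets $Z_1\cup Z_2$ with probability $o(1)$.

Its queries are independent of $(\tau,b)$. By (4.3), a fixed point lies in $Z_2$ with probability at most $(4w/T)(w/r)^{d-2}=4/T$. Thus $Z_2$ is met with probability at most $4Q/T=o(1)$.

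For fixed $(\tau,b)$, the reference run defines an algorithm for $\Phi'$. A query $(t,v)$ with $t\ge2T$ is turned into the query $(t-2T,\,v-\gamma(t))$, whose answer is ignored if $t>3T$. Meeting $Z_1$ means querying the exit of $\Phi'$, which has probability $o(1)$. ∎

The second operation joins independent channels at random positions.

**LEMMA 4.3.** *Suppose that $(T,Q)$-channels exist with $T\asymp w^{\ell_1}$. Let $\ell_1<\ell_2\le\min[s,(d-1)\ell_1-d]$ and $J=\lceil w^{\ell_2-\ell_1}\rceil$. Then $(3JT,\lceil JQ/2\rceil)$-channels exist.*

*Proof.* The radius $r=w^{(\ell_2+d)/(d-1)}$ is $O(\min[T,w^\omega])$ and satisfies $r^{d-1}\asymp JTw^d$. Let $b_0=0$, and draw $b_1,\dots,b_J$ uniformly from the ball of radius $r$. For $0\le k<J$, draw a channel $(\Phi_k,e_k)$ of depth $A+6kT$. All draws are independent. With $S_i(t)=S(t/T-i)$, put
$$
\Phi=\begin{cases}\Phi_k(t-3kT,\,v-b_k),&3kT\le t\le(3k+1)T,\\ (A+2t)\beta_w(v-\gamma_k),&(3k+1)T\le t\le(3k+3)T,\end{cases}
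$$
where
$$\gamma_k=(1-S_{3k+1})b_k+S_{3k+1}b_{k+1}+(1-S_{3k+2})e_k.$$
Extend $\Phi$ by (C1) with $e=b_J$. Since $\|b_k\|$ and $\|e_k\|$ are $O(\min[T,w^\omega])$, properties (C1)–(C4) follow from those of the $\Phi_k$ and from Lemma 4.1.

To prove (C5), let $\mathcal N_k$ be the part of $\operatorname{supp}\Phi$ with $(3k+1)T\le t\le(3k+2)T$, and $\mathcal F_k$ the part with $t\ge(3k+2)T$. Every $\mathcal F_k$ contains the exit. Extend the algorithm so that it continues to query after any sequence of answers, and run it in rounds $k=0,\dots,J-1$.

The *planned* queries of round $k$ are the next $Q$ queries that the algorithm would make if it received true answers for $t\le(3k+1)T$ and zero answers beyond. The round executes them in this way. If one lies in $\mathcal N_k$, however, it is answered truthfully and ends the round, which is then called *short*. By induction, the history before round $k$ depends only on $b_0,\dots,b_k$ and on channels $0,\dots,k-1$. The planned queries depend, in addition, only on channel $k$.

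Each section of $\mathcal F_k$ has the form $\vartheta b_i+Z$, where $i>k$, $\vartheta\ge\frac12$, and $Z$ is independent of $b_i$ and has volume $O(w^d)$. A planned query of round $k$ thus lies in $\mathcal F_k$ with probability $O(w^d/r^{d-1})=O(1/(JT))$. Except on an event of probability $O(Q/T)=o(1)$, all answers in all rounds are therefore true, and the exit is not queried.

Now fix all the $b_i$ and channels $0,\dots,k-1$. For $(3k+1)T\le t\le(3k+2)T$, the curve $\gamma_k-e_k$ is then known. After known translations, the planned queries form an algorithm with at most $Q$ queries to $\Phi_k$, and the round is short only if this algorithm queries the exit of $\Phi_k$. This has probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ at most half of the rounds are short. The rounds then contain at least $\lceil JQ/2\rceil$ queries. ∎

Alternating the two operations gives the channels we need.

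**LEMMA 4.4.** *For every $\eta>0$, $(T,Q)$-channels exist with $T\asymp w^s$ and $Q\ge w^{s-\eta}$.*

*Proof.* Start with $T=w^s$, $Q=1$, and $\Phi=(A+2t)\beta_w(v-S(t/T)e)$, where $e$ is uniform in the ball of radius $w^\omega$. Since $1<\omega<s$, Lemma 4.1 and a volume comparison show that this is a channel.

Suppose now that channels exist with $T\asymp w^s$ and $T/Q=O(w^{\eta_0})$. Lemma 4.2 gives channels with $T\asymp w^\ell$ and $T/Q=O(w^{\eta_0\ell/s})$. By (4.2), $\ell$ exceeds the fixed point $d/(d-2)$ of the map $\ell_1\mapsto(d-1)\ell_1-d$. A fixed number of applications of Lemma 4.3 therefore restores $T\asymp w^s$, while changing $T/Q$ by a bounded factor. Each such cycle multiplies $\eta_0$ by $\ell/s<1$, so finitely many cycles give $\eta_0<\eta$. ∎

**4.3. From channels to constrained problems.** We next coil a channel into a ball. The term $\vartheta z$ below will account for the multiplier of a ball constraint.

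**LEMMA 4.5.** *For every $\eta>0$ and all large $w$, there are $R\asymp w^{1+2s/d}$, a random $g\in C^\infty(\mathbb R^d)$, and a random set $E$ such that:*

(i) *$\|\nabla^jg\|=O(w^{s-j})$ on $\mathbb R^d$ for $0\le j\le s$;*

(ii) *if $z\notin E$ and $\|z\|\le5R$, then $\|\nabla g(z)\|\ge c$, and if also $\|z\|\ge3R$, then $\|\nabla g(z)+\vartheta z\|\ge c$ for all $\vartheta\ge0$;*

(iii) *a deterministic algorithm making at most $w^{s-\eta}$ queries to $g$ places one in $E$ with probability $o(1)$.*

*Proof.* Use the channels of Lemma 4.4, and choose $\Lambda\asymp w^\omega$ so that they are supported in $\|v\|<\Lambda/2$. Write $z=(\bar z,z_d)$.

*The coil.* Let $k\asymp(T/\Lambda)^{1/d}$ be an even integer, so that $k\to\infty$. Take a Hamiltonian cycle of the grid $\{1,\dots,k\}^{d-1}$. Round its corners, within distance $1/4$ of the vertices, by congruent copies of one smooth arc that is monotone in each coordinate. Starting at the midpoint of an edge, traverse the cycle repeatedly while raising $z_d$ uniformly by one unit per turn. At unit speed, this helix has vertical velocity $1/\sigma$, where $\sigma\asymp k^{d-1}$.

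Precede the helix by a bend of length $1/8$ in the vertical plane of the starting edge, along which the slope angle falls from $\pi/2$ to that of the helix with profile $S$. Precede the bend by a vertical half-line. The derivatives of the resulting curve are bounded independently of $k$. Two sufficiently close points cannot lie on different turns, because their heights would differ by at least $1/2$. They are thus joined by an arc that is monotone in every coordinate. Hence points at arc length $t$ apart are at distance at least $c\min[1,t]$.

Dilate the curve by $C\Lambda$, where $C$ is a large constant, and translate it. We obtain a unit-speed curve $\Gamma$ with $\Gamma(t)=(0,t)$ for $t\le0$, whose helix begins at $t_0=O(\Lambda)$. Let $N_1,\dots,N_{d-1}$ be the orthonormal normal frame with $N_i'=-(N_i\cdot\Gamma'')\Gamma'$ that equals the coordinate frame for $t\le0$. For $\|v\|\le\Lambda$ set
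$$X(t,v)=\Gamma(t)+\sum_iv_iN_i(t).$$
Then $\partial_tX$ is a multiple of $\Gamma'$ by a factor in $[\frac12,\frac32]$. If $X(t,v)=X(t',v')$, the distance estimate gives $|t-t'|\le2\Lambda/c$. On such an interval, $\nabla X$ is within $O(1/C)$ of a fixed orthogonal matrix. Thus $X$ is injective, and by scaling the $j$th derivatives of $X$ and $X^{-1}$ are $O(\Lambda^{1-j})$. Note also that $[X(t,v)]_d$ has the sign of $t$.

Let $H=\sigma[\Gamma]_d$. Then $H'\ge1$, with equality for $t\ge t_0$. Since $T/\sigma\asymp k\Lambda$, there is $R\asymp k\Lambda\asymp w^{1+2s/d}$ with $\|X(t,v)\|<R$ for $0\le t\le t_0+2T$. We have $\sigma R\asymp T$.

*The function.* Let $A=12\sigma R$, and take a channel $(\Phi,e)$ of depth $A+2H(t_0)=O(T)$. Put $\zeta(t)=\beta((t-t_0)/(2T))$, $\varrho(t)=w+(2R-w)S(-t/R)$, and
$$
W(t,v)=\begin{cases}(A+2H(t))\,\beta_{\varrho(t)}(v),&t\le t_0,\\ \zeta(t)\,\Phi(t-t_0,v),&t\ge t_0.\end{cases}
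$$
Define
$$
g_0(z)=\begin{cases}\sigma z_d-W(z_d,\bar z),&z_d\le0,\\ \sigma z_d+\zeta(t)\beta_\Lambda(v)\,(H(t)-\sigma z_d)-W(t,v),&z=X(t,v),\ t\ge0,\\ \sigma z_d,&\text{elsewhere.}\end{cases}
$$
The pieces match smoothly. Let $g=\beta_{10R}\,g_0$ and $E=X(\{t\ge t_0+T,\ \|v-e\|\le w\})$.

In the coordinates $(t,v)$, the $j$th derivative of $H-\sigma z_d$ is $O(\sigma\Lambda^{1-j})$ for $j\ge0$, and the same holds for $H$ when $j\ge1$. As $\sigma\Lambda\le\sigma R=O(w^s)$, part (i) follows from (C1), (C3), Lemma 4.1(i), and the chain rule. A query to $g$ needs at most one query to $\Phi$, so (C5) gives (iii).

*Part* (ii). Let $\|z\|\le5R$ and $z\notin E$, so that $\nabla g=\nabla g_0$. If $z_d\le0$, Lemma 4.1(ii) applies because $A+2H\ge2R$. If $z=X(t,v)$ with $0\le t\le t_0+T$ and $\|v\|<\Lambda/2$, then $g_0\circ X=H-W$, and Lemma 4.1(ii) or (C4) applies. At the other points $X(t,v)$ with $t\ge0$, we have $\nabla W=0$ and
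$$
\partial_t(g_0\circ X)\ge\tfrac12H'-O(\sigma\Lambda/T)\ge\tfrac12-O(1/k).
$$
Elsewhere $\|\nabla g_0\|=\sigma$. This proves the first claim.

Now let $\|z\|\ge3R$ as well. If $\|\bar z\|<R$, then $|z_d|>2R$ and $\partial g/\partial z_d=\sigma\operatorname{sign}(z_d)$, so that $\|\nabla g+\vartheta z\|\ge\sigma$. If $\|\bar z\|\ge R$, then $\nabla_{\bar z}g$ is a nonnegative multiple of $\bar z$. Hence $\|\nabla g+\vartheta z\|\ge\vartheta R\ge\vartheta\|z\|/5$, and the triangle inequality gives $\|\nabla g\|\le6\|\nabla g+\vartheta z\|$. ∎

We are now able to prove that the exponents of Theorem 3.4 are optimal.

**THEOREM 4.6.** *Suppose that (4.1) holds, and let $\eta\in(0,1)$. There are $L$ and $\epsilon_0>0$, depending only on $p$, $d$, and $\eta$, such that the following holds for all $\epsilon_P,\epsilon_D,\psi\in(0,\epsilon_0]$, all $D\ge10$, and every randomized algorithm. Each problem below is $C^\infty$, has $m=q=1$, and satisfies Assumptions A1–A3 with $x_{-1}=0$, $f_{\rm up}=-f_{\rm low}=2$, and $\mathcal B=[-D/2,D/2]^d$.*

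(i) *There is a problem with $n=d+1$ and $\theta(0)\le\epsilon_P^2/4$ on which the algorithm has probability at most $1/2$ of returning a point satisfying (2.4) within $\mathcal K^{1-\eta}$ evaluations.*

(ii) *There is a problem with $n=d$ and $\theta\ge1$ everywhere on which it has probability at most $1/2$ of returning a point satisfying (2.3) within $\psi^{-a(1-\eta)}$ evaluations.*

*Proof.* Take $g$ from Lemma 4.5, and let $\kappa$ and $c$ be the constants of its parts (i) and (ii). For a scale $\delta>0$, let $\varrho=4R\delta$ and
$$
\hat g(u)=\kappa^{-1}\delta^sg(u/\delta),\qquad c_{\mathcal I}(u)=\sqrt{1+\|u\|^2}-\sqrt{1+\varrho^2}.
$$
Then $\|\nabla^j\hat g\|\le(w\delta)^{s-j}$ for $j\le s$. The derivatives of $c_{\mathcal I}$ of orders $1,\dots,s$ are bounded independently of $\varrho$.

(i) Take $\delta^p=3\kappa\epsilon_P\epsilon_D/c$ and $w=\mathcal K^{1/s}/C$. By (3.5), a large constant $C$ ensures that
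$$
(w\delta)^s\le\epsilon_P/2\qquad\text{and}\qquad5R\delta\le D/2,
$$
and one of these inequalities is an equality up to a constant factor. Hence either $\varrho^2\asymp(R/w)^2\epsilon_P^{2/s}$ or $\varrho\asymp D$. In both cases, $w\to\infty$ and $\epsilon_P=o(\min[1,\varrho^2])$ as $\epsilon_0\to0$. Consider
$$
\min_{u,y}\ y\quad\text{s.t.}\quad\hat g(u)-\epsilon_Py=0,\quad c_{\mathcal I}(u)\le0 .
$$
We have $\theta(0)\le\epsilon_P^2/4$. On $\mathcal L(\epsilon_P^2)$ we have $|y|\le3/2$ and
$$\|u\|^2\le\varrho^2+3\epsilon_P(1+\varrho^2)\le(5R\delta)^2.$$
Thus Assumptions A1–A3 hold.

Suppose that $(u,y)$ satisfies (2.4). The $y$-component of the residual gives $\lambda\ge1/(2\epsilon_P)$. Dividing the $u$-component by $\lambda$ gives
$$\|\nabla\hat g(u)+\vartheta u\|\le2\epsilon_P\epsilon_D<\kappa^{-1}\delta^pc,$$
where $\vartheta\ge0$, and $\vartheta=0$ unless $\|u\|>\varrho$. Lemma 4.5(ii) forces $u/\delta\in E$.

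Count the returned point as one more query. For small $\epsilon_0$ we have $\mathcal K^{1-\eta}+1\le w^{s-\eta}$. By Lemma 4.5(iii), for each fixed outcome of the algorithm's random choices, the probability of success over $g$ is at most $1/2$. Averaging yields a realization of $g$ with the stated property.

(ii) Take $\delta^p=\kappa\psi/c$ and $w=\psi^{-a/s}/C$, with $C$ such that $\varrho\le1$. Then $\varrho\asymp1$ and $w\delta=o(1)$, so $\hat g$ and $\nabla\hat g$ are uniformly $o(1)$. Let $f=0$ and $c_{\mathcal E}=2+\hat g$, with $c_{\mathcal I}$ as above. Then $\theta\ge1$ everywhere, $\theta(0)\le9$, and $\|u\|\le5$ on $\mathcal L(9)$, so the assumptions hold. Moreover,
$$
\nabla\theta=2c_{\mathcal E}\,(\nabla\hat g+\vartheta u),\qquad\vartheta=\frac{(c_{\mathcal I})_+}{c_{\mathcal E}\sqrt{1+\|u\|^2}} .
$$
If $\|u\|>5\varrho/4$, then $\|\nabla\theta\|$ exceeds a positive constant. If $\|u\|\le5\varrho/4$ and $u/\delta\notin E$, then Lemma 4.5(ii) gives $\|\nabla\theta\|\ge2\psi$. Thus (2.3) forces $u/\delta\in E$, and we conclude as in (i). ∎

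## 5. Discussion

Let $\epsilon_P=\epsilon_D=\epsilon$ and $\psi=\sigma_1\epsilon^{\sigma_2}$, with $D$ fixed. The exponent of $1/\epsilon$ in Phase 1 falls from $\sigma_2\alpha$ in (1.1) to $\sigma_2a$, a strict gain for all $p$ and $d$. In Phase 2, the exponent $(1+\sigma_2)\alpha-1$ is replaced by
$$
\min\left[\frac{2(p+1)d}{p\,(d+2p+2)},\ \frac{p+2}{p}\right]. \tag{5.1}
$$
Table 5.1 gives some values.

**TABLE 5.1.** *Exponent of $1/\epsilon$ in Phase 2. The last five columns are given by (5.1), under Assumptions A1–A3. Starred values are optimal by Theorem 4.6.*

| | [2], $\sigma_2=2$ | [2], $\sigma_2=1$ | $d=2$ | $d=4$ | $d=6$ | $d=8$ | $d\ge15$ |
|---|---|---|---|---|---|---|---|
| $p=1$ | $5$ | $3$ | $4/3$ | $2$ | $12/5$ | $8/3^*$ | $3^*$ |
| $p=2$ | $7/2$ | $2$ | $3/4$ | $6/5$ | $3/2^*$ | $12/7^*$ | $2^*$ |
| $p=3$ | $3$ | $5/3$ | $8/15$ | $8/9$ | $8/7^*$ | $4/3^*$ | $5/3^*$ |
| $p=4$ | $11/4$ | $3/2$ | $5/12$ | $5/7$ | $15/16^*$ | $10/9^*$ | $3/2^*$ |

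The first column is the closer comparison, since $\sigma_2=2$ gives FTarget its strongest guarantee. For fixed $d$, (5.1) tends to zero as $p$ grows, whereas the exponents in [2, 7] remain above one. For $d\le2p+2$, it does not even exceed the dimension-free exponent $\alpha$ of unconstrained minimization.

The first term of (5.1) is the smaller one exactly when $d<2(p+1)(p+2)/p$. From that dimension on, Theorem 4.6 shows that the exponent $(p+2)/p$ is needed even on a bounded feasible set described by two constraints. This distinguishes nonlinear constraints from a box, on which the exponent stays below the dimension-free one in every fixed dimension [13, 14]. Letting $D$ grow in Theorem 4.6(i) also shows that, under (4.1), the gain in Phase 2 is impossible without a bound such as Assumption A3.

The results have four limitations.

1. Unlike FTarget, Algorithm 2.2 uses the constants of the assumptions and minimizes its models globally. This costs no evaluations but may require much computation.
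2. Theorem 4.6(i) concerns methods that must deliver (2.4). A method that is allowed a degenerate exit in Phase 2 may be cheaper.
3. Optimality is not claimed when (4.1) fails. Indeed, exponents below (1.2) are known on boxes for $p=2$ and $d\le4$ [17].
4. The example in Theorem 4.6(i) has one linear variable. If problems are classified by $n$ alone, the upper bound for Phase 2 holds with $d=n$ and the lower bound with $d=n-1$.

## 6. Conclusions

When the nonlinear variables are bounded and their number is fixed, sampling Taylor models of an exact penalty function improves the complexity theorem of [2]. The resulting bounds hold for every derivative order, and the second phase always produces an unscaled approximate KKT point. Under (4.1), their exponents cannot be lowered by any randomized algorithm with the same guarantees.

The optimal exponents in the remaining small dimensions are open, as is the effect of removing the linear variable from the lower bound. It would also be useful to know whether the global model minimizations can be replaced by inexpensive computations.

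## REFERENCES

[1] D. Aldous, *Minimization algorithms and random walk on the d-cube*, Ann. Probab., 11 (1983), pp. 403–413.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models*, SIAM J. Optim., 26 (2016), pp. 951–967.

[3] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017), pp. 359–368.

[4] S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, in Proceedings of the Conference on Learning Theory, 2020.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

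[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation complexity bounds for smooth constrained nonlinear optimization using scaled KKT conditions, high-order models and the criticality measure χ*, arXiv:1705.04895.

[8] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions*, arXiv:2001.10802.

[9] F. Goyens and G. N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134.

[10] G. N. Grapiglia, *Worst-case evaluation complexity of a quadratic penalty method for nonconvex optimization*, Optim. Methods Softw., 2023, doi:10.1080/10556788.2023.2189711.

[11] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, in Proceedings of the Conference on Learning Theory, 2023.

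[12] J. M. Martínez, *On high-order model regularization for constrained optimization*, SIAM J. Optim., 27 (2017), pp. 2447–2458.

[13] Y. Sun and C. Bao, *Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle*, arXiv:2612.44190.

[14] S. A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim., 3 (1993), pp. 60–80.

[15] H. Zhou, M. Sugiyama, and T. Suzuki, *Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds*, arXiv:2610.02791.

[16] *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization*, arXiv:2612.42959.

[17] *Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle*, arXiv:2612.46252.
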